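\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Tight Approximation Guarantee for the\\
Improving Multi-Armed Bandits Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the {\em improving multi-armed bandits} problem with
$k$ arms has a randomized $O(\sqrt{k})$-approximation. Blum and Ravichandran
proved an upper bound of $O(\sqrt{k}\log k)$ and a lower bound of
$\Omega(\sqrt{k})$, and Li recently removed the logarithm. Our algorithm keeps
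each arm with probability $1/\sqrt{k}$, and then always pulls the kept arm with
the largest ratio of total reward to squared number of pulls. It knows neither
the scale of the rewards nor the horizon $T$. Its analysis consists of one
comparison between two runs and one application of Cauchy--Schwarz. In the range
$T>4k$ considered by Blum and Ravichandran, the approximation factor is at most
$2\sqrt{k}+2$.
\end{abstract}

\section{Introduction}

In the improving multi-armed bandits problem, a player divides $T$ pulls among
$k$ arms. Each arm pays more the more often it has been pulled, along a curve
that the player discovers only by pulling it. One can think of the arms as
learning algorithms competing for training time, or as projects competing for
funding. The curves are assumed to be concave, since otherwise a good arm could
pay nothing for most of the game. Even so, two curves may agree for a long time
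before one of them flattens, which rules out sublinear regret in the worst case.
The question is therefore what fraction of the optimal reward can be guaranteed.

Blum and Ravichandran \cite{BR} showed that every randomized algorithm loses a
factor $\Omega(\sqrt{k})$. They matched this with an algorithm that is told the
final reward of the best arm. Their main theorem achieves $O(\sqrt{k}\log k)$
without that advice whenever $T>4k$, and they extend it to unknown $T$. We prove
all three upper bounds at once, without the logarithm. Theorem~\ref{thm:main}
shows that a greedy rule, run on a random subset of the arms and told only $k$,
has expected reward at least
\[
\Big(1-\frac{\sqrt{k}}{T}\Big)^{2}\,\frac{\OPT}{2\sqrt{k}}
\qquad\text{at every horizon } T\ge\sqrt{k}.
\]
The whole proof is Fact~\ref{fact:score}, Claim~\ref{cl:reward}, and two
displayed inequalities.

\paragraph{Related Work}
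The model is due to Heidari, Kearns and Roth \cite{HKR}. Patil, Nair, Ghalme and
Khan \cite{PNGK} studied deterministic algorithms, for which the best factor at
long horizons is $\Theta(k)$. The upper bound of \cite{BR} solves a two-variable
recurrence for a threshold rule, brackets the right threshold in an exploration
phase, guesses it at random, and handles unknown $T$ by doubling.

The closest work, and the simplest earlier proof that we know, is that of Li
\cite[Section~3]{Li}, to whom the $O(\sqrt{k})$ bound without advice is due. Li's
algorithm samples $\lfloor\sqrt{k}\rfloor$ arms, probes them equally for about
half of the horizon, and commits to the one whose last reward is highest. The
analysis bounds the reward on two events, relates their probabilities by a
correlation inequality for the sample, and accounts for rounding the sample size
and probe length. This gives the factor $4\sqrt{3k}$ for known
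$T\ge2\lfloor\sqrt{k}\rfloor$. For unknown $T$, a doubling schedule and a version
of the main lemma conditioned on the history give $256\sqrt{k}$. Our argument
needs no phases, correlation inequality, rounding or doubling, and it is the same
for known and unknown $T$. Li also treats unknown horizons shorter than
$\sqrt{k}$, and adapts to the strength of concavity introduced in \cite{BGRS}; we
do not address these two questions.

Several of our ingredients come from these papers. Restricting play to about
$\sqrt{k}$ random arms, so that any arm which outcompetes the best one is itself
worth playing, is Li's idea. Independent inclusion, and a greedy probing phase
based on randomly weighted increments, appear in \cite[Section~4]{Li}. That an
arm which keeps pace with the best one earns a quadratic reward is the idea of
\cite[Claim~4.1]{BR}, and applying Cauchy--Schwarz to squared pull counts is the
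last step of the $O(k)$ bound in \cite{PNGK}. Playing greedily on a subsample has
been studied for stochastic bandits \cite{BHJK}, and it is a standard property of
index policies that deleting one arm does not reorder the pulls of the others.
What we add is the score, and an analysis through a run to which the best arm has
been added.

\section{Preliminaries}\label{sec:prelims}

We use the model of \cite{PNGK,BR}. An instance consists of $k$ nondecreasing
functions $f_i:\{0,1,2,\dots\}\to\mathbb{R}_{\ge0}$, fixed before play begins and
hidden from the algorithm. The $t$-th pull of arm $i$ pays $f_i(t)$, so its first
$n$ pulls pay $F_i(n)=\sum_{t=1}^n f_i(t)$ in total. Every $f_i$ is assumed to be
concave in the following sense.

\begin{definition}
A function $f$ has {\em diminishing returns} if its increments $f(t)-f(t-1)$,
for $t\ge1$, form a nonincreasing sequence.
\end{definition}

Given the horizon $T$, let $\star$ be an arm maximizing $F_i(T)$, and write
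$\OPT=F_\star(T)$. No strategy earns more: if it pulls arm $i$ a total of $n_i$
times, monotonicity gives
$\sum_i F_i(n_i)\le\sum_i\frac{n_i}{T}F_i(T)\le\OPT$.

\begin{definition}
Let $\ALG$ denote an algorithm's expected total reward over $T$ steps. The
algorithm is a {\em $g$-approximation} if $\ALG\ge\OPT/g$ on every instance.
\end{definition}

Concavity enters the upper bound only through the following known fact, versions
of which are used in \cite{BR,Li}.

\begin{fact}\label{fact:score}
For every arm $i$, the ratio $F_i(n)/n^2$ is nonincreasing in $n\ge1$.
\end{fact}
\begin{proof}
Concavity and $f_i(0)\ge0$ give $f_i(t)\ge\frac{t}{n+1}f_i(n+1)$ for
$1\le t\le n$. Summing over $t$ yields $F_i(n)\ge\frac n2 f_i(n+1)$, and so
$F_i(n+1)\le(1+\frac2n)F_i(n)\le(\frac{n+1}{n})^2F_i(n)$.
\end{proof}

\section{Lower Bound}\label{sec:LB}

For completeness, we first recall why $\sqrt{k}$ is the right order. The
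construction and the argument are those of \cite[Section~3]{BR}, and the upper
bound does not depend on them.

\begin{theorem}\label{thm:lb}
For all $k$ and $T$ and every randomized algorithm, there is an instance with
$\OPT>0$ on which $\ALG\le3\,\OPT/\sqrt{k}$.
\end{theorem}
\begin{proof}
Let $\tau=T/\sqrt{k}$. In the instance $I_0$, every arm has reward function
$\min(t,\tau)$. For $1\le j\le k$, obtain $I_j$ from $I_0$ by setting $f_j(t)=t$.
These $k$ instances all have $\OPT=T(T+1)/2$.

Fix the algorithm's random choices. On $I_0$ it earns at most
$T\tau\le2\,\OPT/\sqrt{k}$, and at most $\sqrt{k}$ arms are pulled more than
$\tau$ times. If $j$ is not one of those arms, the run on $I_j$ is identical to
the run on $I_0$. If it is, the run on $I_j$ earns at most $\OPT$. The average
reward over $I_1,\dots,I_k$ is thus at most $3\,\OPT/\sqrt{k}$. This remains true
in expectation over the random choices, so some $I_j$ is as claimed.
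\end{proof}

\section{Upper Bound}\label{sec:UB}

We now match Theorem~\ref{thm:lb} with an algorithm that is given only $k$.

\paragraph{Algorithm}
The {\em score} of an arm $i$ that has been pulled $n$ times is $F_i(n)/n^2$, or
$+\infty$ if $n=0$. It can be computed from the rewards already received. We
sample a set of arms once, and then always pull the sampled arm of highest score.
(If the sample is empty, we play arbitrarily.)

\begin{algorithm}[H]
\caption{Sample, then play greedily}\label{alg:greedy}
\begin{algorithmic}
\State Put each arm in $S$ independently with probability $p=1/\sqrt{k}$
\For{each time step}
  \State pull the arm of $S$ with the highest score, breaking ties by smallest label
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, fix $T$ and let $\lambda=\OPT/T^2$ and $A=S\setminus\{\star\}$.
The {\em reference run} is the result of playing the same greedy rule on
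$A\cup\{\star\}$ for $T$ steps, whether or not $\star$ was sampled. Let $N_i$ be
the number of pulls of arm $i$ in the reference run, and set
\[
x_\star=N_\star,\qquad x_i=\max(N_i-1,\,0)\quad\text{for } i\in A.
\]
These numbers are determined by $A$, and $x_\star+\sum_{i\in A}x_i\ge T-|A|$.

\begin{claim}\label{cl:reward}
In its first $T$ steps, Algorithm~\ref{alg:greedy} earns at least
$\lambda x_i^2$ from each arm $i\in S$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:score}, the score of $\star$ never falls below
$F_\star(T)/T^2=\lambda$ in the reference run. In particular,
$F_\star(x_\star)\ge\lambda x_\star^2$. Since that run is greedy, every arm it
pulls has score at least $\lambda$ when chosen. Applied to the last pull of
$i\in A$, this gives $F_i(x_i)\ge\lambda x_i^2$ (which is trivial if $x_i=0$).

It remains to see that the actual run pulls each $i\in S$ at least $N_i\ge x_i$
times. If $\star\in S$, the two runs coincide. If not, erase the pulls of $\star$
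from the reference run. They changed no other arm's score, so each remaining pull
is the greedy choice from $A=S$. What remains is therefore an initial segment of
the actual run.
\end{proof}

\begin{theorem}\label{thm:main}
On every instance and for every $T\ge\sqrt{k}$, Algorithm~\ref{alg:greedy}
satisfies
\[
\ALG\;\ge\;\Big(1-\frac{\sqrt{k}}{T}\Big)^{2}\,\frac{\OPT}{2\sqrt{k}}\,.
\]
\end{theorem}
\begin{proof}
The event $\star\in S$ has probability $p$ and is independent of $A$, hence of
$x_\star$. So Claim~\ref{cl:reward} gives
\[
\ALG\;\ge\;\lambda\,\E\Big[p\,x_\star^2+\sum_{i\in A}x_i^2\Big].
\]
We have $\E|A|\le pk\le T$. By Cauchy--Schwarz, applied to the sum and the
expectation together,
\begin{equation}\label{eq:cs}
(T-pk)^2
\le\Big(\E\Big[x_\star+\sum_{i\in A}x_i\Big]\Big)^{2}
\le\E\Big[\frac1p+|A|\Big]\cdot\E\Big[p\,x_\star^2+\sum_{i\in A}x_i^2\Big]
\le\Big(\frac1p+pk\Big)\,\E\Big[p\,x_\star^2+\sum_{i\in A}x_i^2\Big].
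\end{equation}
Hence $\ALG\ge\lambda(T-pk)^2/(1/p+pk)$. Substitute $1/p=pk=\sqrt{k}$ and
$\lambda=\OPT/T^2$.
\end{proof}

Thus Algorithm~\ref{alg:greedy} is an $8\sqrt{k}$-approximation for
$T\ge2\sqrt{k}$. It is a $(2\sqrt{k}+2)$-approximation for $T\ge4k$, because
$(1-y)^{-2}\le1+4y$ for $0\le y\le\frac14$. This implies each upper bound of
\cite{BR} on its full range: $O(\sqrt{k})$ for $T\ge2k$ with advice (their
Theorem~4.4), $O(\sqrt{k}\log k)$ for $T>4k$ without advice (their Theorem~5.3),
and the same with $T$ unknown (their Lemma~5.4).

\section{Removing Assumptions}\label{sec:remassump}

Algorithm~\ref{alg:greedy} already works without knowing the scale or the
horizon, but the assumptions on the instance can also be weakened. The proofs in
Section~\ref{sec:UB} used only that rewards are nonnegative and that one arm's
score stays at least $\lambda$, and the value of $p$ mattered only in the final
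substitution. They therefore prove the following.

\begin{corollary}\label{cor:general}
Let the arms have arbitrary nonnegative reward sequences, fixed in advance, and
suppose that some arm $\star$ satisfies $F_\star(n)\ge\lambda n^2$ for all
$n\le T$, where $\lambda\ge0$. If Algorithm~\ref{alg:greedy} is run with any
$p\in(0,1]$ such that $pk\le T$, then
\[
\ALG\;\ge\;\frac{\lambda\,(T-pk)^2}{1/p+pk}\,.
\]
\end{corollary}

In particular, the other arms need be neither monotone nor concave. We note two
consequences, whose orders of magnitude were obtained earlier in \cite{Li}.

\paragraph{Noisy Rewards}
Suppose each reward is multiplied by an arbitrary factor in
$[1-\varepsilon,1+\varepsilon]$, fixed in advance, where $0\le\varepsilon<1$. We
may then take $\lambda=(1-\varepsilon)\OPT/T^2$, where $\OPT$ is the noiseless
optimum. The unchanged algorithm earns at least $1-\varepsilon$ times the bound
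of Theorem~\ref{thm:main}.

\paragraph{Short Horizons}
If $T\le2\sqrt{k}$ and $T$ is known, take $p=T/(2k)$ and $\lambda=\OPT/T^2$. The
approximation factor is at most $4(2k/T+T/2)\le16k/T$.

\appendix
\section{Maximum Reward Objective}

Blum and Ravichandran also measure an algorithm by its best single pull, against
the benchmark $M=\max_i f_i(T)$. Both bounds carry over by the reasoning of their
Appendix~A.

\subsection{Lower Bound}
In the proof of Theorem~\ref{thm:lb}, each of $I_1,\dots,I_k$ has $M=T$. Once the
random choices are fixed, the run equals the run on $I_0$ for all but at most
$\sqrt{k}$ of these instances, and then no pull pays more than $\tau=M/\sqrt{k}$.
On the others no pull pays more than $M$. By averaging, there is an instance on
which the expected best pull is at most $2M/\sqrt{k}$.

\subsection{Upper Bound}
An arm with $f_i(T)=M$ has $f_i(t)\ge tM/T$ for $t\le T$ by concavity, so
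$\OPT\ge MT/2$. The best pull pays at least as much as the average pull. For
$T\ge2\sqrt{k}$, the expected best pull of Algorithm~\ref{alg:greedy} is
therefore at least $\ALG/T\ge M/(16\sqrt{k})$.

\end{document}
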